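# Blind Image Deblurring by Occlusion Properties of Stationary Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a blurry image determines its blur kernel if the statistics of the sharp image are unknown. The sharp image is modeled as a bounded stationary field on the pixel grid that has a spectral density. The only further assumption is that it is *occludable*: some finite object with at least two gray levels can be laid over any possible image, and the result is again a possible image. Dead leaves models have this property. We prove that, within this class, the law of the blurry image determines every finitely supported kernel up to a shift, under independent stationary Gaussian noise of unknown covariance. If the scene and the noise have a finite dependence range, the higher-order cumulant slices of the blurry image span exactly the multiples of the kernel. This gives a convex quadratic regularizer, computed from one $n\times n$ crop, whose minimizer has error $n^{-1+o(1)}$ for each fixed scene, noise and kernel. For each fixed scene of finite range, a second estimator recovers all kernels from noiseless data with a number of pixels and operations polynomial in the kernel size and the inverse accuracy. The exponent depends on the scene. With white noise, the cost is also polynomial in a noise-to-signal ratio.

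## 1. Introduction

Consider a photograph of foliage or of a crowd, taken with a shaking camera. The objects may be much smaller than the blur, so no edge is seen in isolation, and their shapes and textures are unknown. Inside a region where the blur is uniform, the data are an $n\times n$ crop of

$$B=I_0\otimes K_0+N,\qquad K_0\in\mathcal S. \tag{1}$$

Here $\otimes$ is convolution on $\mathbb Z^2$, $I_0$ is the sharp image, $N$ is noise, and $\mathcal S$ is the set of finitely supported nonnegative arrays with sum one. A shift of $K_0$ can be absorbed in $I_0$, so we seek $K_0$ up to a shift. Some notion of sharpness is also needed, since otherwise $I_0\otimes K_0$ could itself be declared the sharp image.

Liu, Chang and Ma [1] measure sharpness by the singular values of an image viewed as a convolution operator. From the spectrum of $B$ they build a convex quadratic regularizer for the kernel. They suggest that, for some class of sharp images, the kernel could be found first, without ever estimating the image, and that better image-dependent regularizers may exist. Their own regularizer cannot achieve this in general. It is strictly convex and depends only on the Fourier modulus of the kernel, so its minimizer is always centrally symmetric.

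Other guarantees need additional data or a restrictive image model. Algebraic methods use the complete, uncropped convolution [3] or several blurred copies [4]. Convex lifting uses known random subspaces [5]. Levin et al. [2] argue that a large image determines the kernel when the image prior is known. Higher-order statistics identify the kernel for independent non-Gaussian inputs [6]–[8]. The polynomial-time theory of short-and-sparse deconvolution also takes independent inputs, with an incoherent kernel [9], or with an invertible kernel and an initial guess [10]. Dependent inputs have been treated under a finite alphabet [11] or, in source separation, a product-shaped support [12]. These hypotheses do not cover images formed by overlapping textured objects, although such *dead leaves* models reproduce many statistics of natural images [13].

In this work we show that overlapping is itself a sufficient notion of sharpness. Blur forces certain weighted sums of pixels to be conserved, and an object that hides its background violates every such conservation law. The contributions are the following. Throughout, scenes are bounded and stationary with a spectral density, and the noise is stationary, Gaussian and independent of the scene.

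- ◇ Among occludable scenes, the law of $B$ determines the kernel up to a shift (Theorem 2.1). The scene law is unknown and may have long-range dependence. The kernel need not be invertible.
- ◇ For occludable scenes and noise of finite range, the two-step plan of [1] works. A convex regularizer built from $B$ alone recovers the kernel and its size at a nearly optimal rate (Theorems 2.2 and 2.3).
- ◇ For each fixed occludable scene of finite range, noiseless recovery has polynomial cost uniformly over all kernels. A bound for white noise is given as well (Theorem 2.4).

Several tools have precedents. Linear combinations of cumulant slices [8] and recursions on polyspectra [7] are classical for independent inputs. Common divisors appear in [4], ranges of linear functionals in [12], and blur-invariant Fourier ratios in [15]. To our knowledge, the link between occlusion and identifiability, and the resulting guarantees for unknown dependent scenes, are new.

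## 2. Blind Deconvolution via Occlusion Properties of Scenes

This section states the results. All proofs are in Section 5.

### 2.1 A Natural Image as an Occludable Scene

#### 2.1.1 Preliminaries

A finitely supported array $f$ is identified with the Laurent polynomial $f[z]=\sum_t f(t)z^t$, $z\in(\mathbb C^*)^2$. Convolution then becomes multiplication, and a *multiple* of $f$ is an array $f\otimes g$ with $g$ finitely supported. We write $\hat f(\xi)=\sum_t f(t)e^{-i\langle\xi,t\rangle}$ for $\xi\in\mathbb T^2$, and $W_R=\{-R,\dots,R\}^2$.

A random field has *range* $r$ if its restrictions to any two sets at $\ell_\infty$ distance greater than $r$ are independent. Joint cumulants are denoted by $\operatorname{cum}$. They are multilinear and add over independent random vectors. They vanish when the arguments split into two independent nonempty groups, and they vanish in orders at least three for Gaussian vectors.

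In (1), $N$ is always a centered stationary Gaussian field, possibly zero, independent of $I_0$.

#### 2.1.2 Occludable Scenes and Uniqueness

A *scene* is a bounded stationary real random field $I$ on $\mathbb Z^2$ whose covariance has a spectral density. Let $\Omega$ be the support of its law in the product topology. This is the compact, shift-invariant set of possible images.

**Definition 2.1.** An *object* consists of an opacity $\alpha:\mathbb Z^2\to[0,1]$ with finite support $A$, and nonconstant gray levels $T:A\to\mathbb R$. Pasting it at $v$ turns an image $x$ into $\pi_vx$, where

$$(\pi_vx)(v+a)=(1-\alpha(a))\,x(v+a)+\alpha(a)T(a),\qquad a\in A,$$

and all other pixels are unchanged. A scene is *occludable* if there is an object such that $\pi_v\Omega\subset\Omega$ for all $v$.

The object may be translucent, may be arbitrarily rare, and need not be known. Two flat pieces with different gray levels, placed side by side, count as one object. In particular, every bounded nonconstant i.i.d. field is occludable.

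The main example is the dead leaves model, which we take in its translucent form [13], [14]. A *leaf* is a random pair $(\alpha,T)$ as above, except that $T$ may be constant. Assume that $A\neq\emptyset$, $\mathbb E|A|<\infty$, and $T$ is uniformly bounded. At each $v\in\mathbb Z^2$, independently, place independent leaves at the depths of a unit Poisson process on $(0,\infty)$. List the leaves touching pixel $t$ from front to back, with opacities $\alpha_i$ and gray levels $T_i$ at $t$, and set

$$I(t)=\sum_{i\ge1}\alpha_iT_i\prod_{l<i}(1-\alpha_l). \tag{2}$$

**Proposition 2.1.** *Unless all gray levels almost surely equal one constant, (2) is an occludable scene. It has finite range if the leaves have bounded diameter.*

Shapes and textures may have any joint law satisfying these conditions, and the sizes may be heavy-tailed.

**Theorem 2.1 (Uniqueness).** *Let $I,I'$ be occludable scenes and $K,K'\in\mathcal S$. Let $N,N'$ be centered stationary Gaussian fields, independent of $I,I'$ respectively. If $I\otimes K+N$ and $I'\otimes K'+N'$ have the same law, then $K'$ is a shift of $K$, $I'$ has the law of $I$, and $N'$ has the law of $N$.*

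Thus an occludable scene that has really been blurred is never occludable again. If $B$ is ergodic, one infinite image determines its law, and hence the kernel.

### 2.2 A Higher-Order Convex Kernel Regularizer

#### 2.2.1 Derivation

For a tuple of pixels $\mathbf u=(u_1,\dots,u_j)$ with $j\ge2$, repetitions allowed, define the *slice*

$$S_{\mathbf u}(t)=\operatorname{cum}\big(B(t),B(u_1),\dots,B(u_j)\big).$$

The noise does not contribute to it. If $I_0$ has finite range, linearity in the first argument shows that every slice is a multiple of $K_0$. Occlusion gives the converse.

**Theorem 2.2 (Span of the slices).** *Let $I_0$ be an occludable scene of finite range. There is an integer $k$, depending only on its law, such that for every $K_0\in\mathcal S$ the slices with $2\le j\le k$ span exactly the space of multiples of $K_0$.*

So $K_0$ is the element of this span with the smallest bounding box. To use this, fix an integer $R\ge2$. Let $\mathbf M$ be the matrix with entries $S_{\mathbf u}(t)$, with rows indexed by $t\in W_{2R}$ and columns by $\mathbf u\in W_R^{\,j}$, $2\le j\le R$. Let $\tilde{\mathbf M}$ be the same matrix for the empirical distribution of all $W_{2R}$-patches of the crop.

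Let $(\sigma_i^2,\kappa_i)$ be a complete orthonormal eigensystem of $\tilde{\mathbf M}\tilde{\mathbf M}^T$. These pairs play the role of the convolution eigenvalues and eigenvectors of [1]. Define

$$h^B(K)=\sum_i\frac{\langle K,\kappa_i\rangle^2}{\sigma_i^2+n^{-2}}=\min_w\Big\{\|w\|_2^2+n^2\|K-\tilde{\mathbf M}w\|_F^2\Big\}. \tag{3}$$

For each size $k_1,k_2\le R$, solve the convex quadratic program

$$\min_K\ h^B(K),\quad\text{s.t. }K\in\mathcal S,\ \ \operatorname{supp}K\subset[0,k_1)\times[0,k_2). \tag{4}$$

Among the sizes whose optimal value is at most $n$, select one of least area. The estimate $\tilde K$ is the corresponding minimizer.

#### 2.2.2 Analysis

**Theorem 2.3 (Convex recovery).** *Let $I_0$ be an occludable scene, and let $I_0$ and $N$ have finite range. Shift $K_0\in\mathcal S$ so that its bounding box is $[0,m_1)\times[0,m_2)$. There are constants $C_0,R_0$, depending on $K_0$ and on the laws of $I_0$ and $N$, with the following property. If $R\ge R_0$, $0<p<1$ and $n\ge R^{C_0R}/p$, then with probability at least $1-p$ the selected size is $m_1\times m_2$ and*

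$$\|\tilde K-K_0\|_F\le\frac{R^{C_0R}}{p\,n}.$$

**On Choosing the Parameters.** Any fixed $R\ge R_0$ gives an error of order $1/n$ in probability. The choice $R=\lceil\sqrt{\log n}\,\rceil$ gives $n^{-1+o(1)}$. It requires no knowledge of the scene, the noise or the kernel size.

**Computational Cost.** Forming $h^B$ takes $R^{O(R)}n^2$ operations, which is $n^{2+o(1)}$ for the second choice. Each program (4) has at most $R^2$ variables.

### 2.3 Deconvolution of Large Kernels via Polyspectra

The constants in Theorem 2.3 depend on the kernel. A second estimator controls this dependence.

For $j\ge3$ let $\Gamma_j=\{\xi\in(\mathbb T^2)^j:\sum_i\xi_i=0\}$. The polyspectrum of a scene of finite range is the symmetric trigonometric polynomial

$$\Theta_j(\xi)=\sum_{t_1,\dots,t_{j-1}}\operatorname{cum}\big(I_0(t_1),\dots,I_0(t_{j-1}),I_0(0)\big)\,e^{-i\sum_{l<j}\langle\xi_l,t_l\rangle}$$

on $\Gamma_j$. The polyspectrum of $B$ is $D_j(\xi)=\Theta_j(\xi)\prod_i\hat K_0(\xi_i)$. For a function $f$ on $\Gamma_j$ and $\eta,\eta'\in\mathbb T^2$, put

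$$\mathcal Df=\frac{f(\xi)\,f(\xi_1+\eta+\eta',\xi_2-\eta,\xi_3-\eta',\dots)}{f(\xi_1+\eta,\xi_2-\eta,\xi_3,\dots)\,f(\xi_1+\eta',\xi_2,\xi_3-\eta',\dots)}. \tag{5}$$

The kernel factors cancel in every argument but the first, so

$$\frac{\mathcal DD_j}{\mathcal D\Theta_j}=\frac{\hat K_0(\xi_1)\hat K_0(\xi_1+\eta+\eta')}{\hat K_0(\xi_1+\eta)\hat K_0(\xi_1+\eta')}. \tag{6}$$

The right side does not depend on $j$ or on $\xi_2,\dots,\xi_j$. We use this first to learn the scene's polyspectra and then to read off the kernel.

A monomial on $\Gamma_j$ is given by points $t_1,\dots,t_j$, up to a common shift. The *extent* of a symmetric polynomial is the largest horizontal distance between two points of one of its monomials, plus the largest such vertical distance.

The algorithm receives the crop, a bound $m$ on the kernel size, and an integer $R$. Set $s=\lfloor n^{1/(4R)}\rfloor$ and $\gamma=n^{-1/(10R)}$.

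1. **Active orders.** Call $j\in\{3,\dots,R\}$ active if some empirical cumulant of $B$ of order $j$, with lags in $W_{R(R+m)}$, exceeds $n^{-1/2}$ in modulus.

2. **Polyspectra.** Let $\varphi(t)=4^{-s}\binom s{t_1}\binom s{t_2}$ and $Z_v(\zeta)=\sum_t\varphi(t)e^{-i\langle\zeta,t\rangle}B(v+t)$. Whenever $D_j(\xi)$ is needed, estimate it by the empirical cumulant of $Z_v(\xi_1),\dots,Z_v(\xi_j)$ over all available $v$, divided by $\|\varphi\|_j^j$.

3. **Scene.** A *probe* consists of uniform $\xi_1,\eta,\eta'$ and, for each active $j$, two independent uniform points of $\Gamma_j$ with first entry $\xi_1$. For a tuple $\theta'$ of functions indexed by the active orders, and two points $a,b$ of a probe, let $U_{ab}(\theta')$ be the numerator of (5) at $a$ times its denominator at $b$. By (6), the ratio $\lambda_{ab}=U_{ab}/U_{ba}$ is the same for $(D_j)$ and $(\Theta_j)$. Draw a sufficiently large number of probes, depending only on $R$, and estimate these ratios by Step 2. Give $\theta'$ the score
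$$\max|U_{ab}(\theta')-\tilde\lambda_{ab}U_{ba}(\theta')|,$$
where the maximum is over probes and pairs. Let $\mathcal V_d$ be the set of tuples of symmetric polynomials with real coefficients, each of unit coefficient norm and extent at most $d$. Search $\gamma$-nets of $\mathcal V_0,\mathcal V_1,\dots,\mathcal V_{2R^2}$ in this order. Keep the first tuple with score at most $\sqrt\gamma$.

4. **Kernel.** Let $q=2m-1$, draw a uniform $\xi_0$, and put $f(a)=\hat K_0(\xi_0+2\pi a/q)$. Use (6), with one active order and random $\xi_2,\dots,\xi_j$, to estimate
$$\frac{f(a)f(a+e_i+e_l)}{f(a+e_i)f(a+e_l)},\qquad a\in[0,q)^2,\quad i,l\in\{1,2\}.$$
Solve these recursions for $f$, using its periodicity as in Section 5.5. Take the moduli of the inverse discrete Fourier transform, normalize their sum to one, and center the result at a largest entry.

**Theorem 2.4 (Polynomial cost).** *Let $I_0$ be an occludable scene of finite range. There is $R_1$, depending only on its law, such that for each $R\ge R_1$ the following holds with a constant $C_0$ depending only on that law and on $R$.*

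*Let $m\ge2$, let $K_0\in\mathcal S$ be supported in $[0,m)^2$, and let $N$ be white with variance $\nu^2\ge0$. Let $\mu\in(0,1]$ be such that $|\hat K_0|\ge\mu$ outside a fraction $1/(C_0m^2)$ of the frequencies. If $0<\varepsilon<1$ and*

$$n\ge\big(m(1+\nu/\mu)/\varepsilon\big)^{C_0},$$

*then with probability at least $0.9$ the output is within $\varepsilon$, in $\ell_1$ norm, of a shift of $K_0$. The algorithm uses $n^{O_R(1)}$ operations on real numbers.*

Such a $\mu$ always exists. For $\nu=0$ it drops out, so the bound is uniform over all $m\times m$ kernels, however ill-conditioned.

## 3. Examples and Diagnosis

**Second-order statistics are not enough.** Take opaque horizontal dominoes with independent fair gray levels $\pm1$. Three domino positions touch a given pair of horizontal neighbors, and one of them covers both. So (2) has variance $1$, covariance $1/3$ between horizontal neighbors, and no other correlations. The same covariance arises from i.i.d. fair pixels $\pm\sqrt{5/3}$ blurred by $(a,b)$, where $a+b=1$ and $ab=1/5$. Both scenes are occludable. Hence the covariance cannot even tell whether an image is blurred.

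**The constants must depend on the scene.** Let $I_0$ have finite range. In $I_0\otimes K_0$, replace each pixel independently with probability $\rho$ by a fair value in $\{0,1\}$. The result is an occludable scene of finite range. Observed without blur, its noisy crop differs from that of $B$ with probability at most $\rho n^2$. So no sample size works for all scenes at once.

**The rate $1/n$ cannot be improved in the minimax sense.** Under white noise with $\nu>0$, two kernels at $\ell_1$ distance $\delta$ give crops whose Kullback–Leibler divergence is at most $n^2\delta^2\|I_0\|_\infty^2/(2\nu^2)$. This holds even if $I_0$ is revealed.

## 4. Conclusions and Discussions

For bounded stationary scenes with a spectral density, occlusion is enough to make blind deconvolution identifiable. For finite dependence range, the kernel is also the limit of convex estimates that never form the sharp image. This gives a precise reason why edges help: an object replaces part of its background, and a blurred scene cannot imitate that.

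Several restrictions remain. Theorem 2.1 provides no rate for scenes of infinite range. The order $k$ and the scene-dependent constants are not explicit. The noiseless case of Theorem 2.4 uses exact pixel values, and we make no claim about practical running times. Spatially varying blur and signal-dependent noise are not treated.

## 5. Proofs

Constants $c,C>0$ may change from line to line. We first record a basic fact. In an occludable scene, repeated pasting drives the pixels in $A$ to $T$, so $I(0)$ is not constant. The spectral density is therefore nonzero. A nonzero trigonometric polynomial vanishes only on a null set, so

$$\operatorname{Var}\langle g,I\rangle>0\quad\text{for every finitely supported }g\ne0. \tag{7}$$

### 5.1 Proof of Proposition 2.1

Leaves touching a finite window $W$ arrive at rate at most $|W|\,\mathbb E|A|$. So (2) is well defined, bounded and stationary. The products $\prod_{l<i}(1-\alpha_l)$ tend to zero, since the $\alpha_l$ are positive and i.i.d.

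The field is a shift-equivariant function of i.i.d. data. It has a spectral density because Bernoulli shifts have Lebesgue spectrum. If the leaves have diameter at most $r$, then sets more than $r$ apart are touched by disjoint, hence independent, parts of the Poisson process.

Fix a leaf in the support of the leaf law, where leaves of the same shape are compared entrywise. Fix also $x\in\Omega$ and a finite $W\supset A$. With positive probability, exactly one leaf of depth at most $1$ touches $W$, and it is placed at the origin and is close to the fixed leaf. The deeper leaves form an independent copy of $I$, which is close to $x$ on $W$ with positive probability. Hence pasting the fixed leaf preserves $\Omega$.

Either some leaf in the support is nonconstant, or two constant ones have different gray levels. In the second case, disjoint translates of the two form an object. ∎

### 5.2 Proof of Theorem 2.1

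We need two lemmas.

**Lemma 5.1.** *For an occludable scene and all finitely supported $g$,*

$$c\|g\|_1\le\max_{x\in\Omega}\langle g,x\rangle-\min_{x\in\Omega}\langle g,x\rangle\le C\|g\|_1.$$

*Proof.* The upper bound follows from boundedness. Pasting at $v$ changes $\langle g,x\rangle$ by

$$\Delta_v(x)=\sum_{a\in A}g(v+a)\alpha(a)\big(T(a)-x(v+a)\big).$$

By (7), $\mathbb E|\Delta_v(I)|$ is a norm of $g(v+\cdot)|_A$, the same norm for every $v$. It is therefore at least $c\sum_{a\in A}|g(v+a)|$.

Let $L>\operatorname{diam}A$. Pastings along one coset of $L\mathbb Z^2$ do not overlap. Paste at those points of the coset where $\Delta_v(x)>0$, or else at those where $\Delta_v(x)<0$. The two resulting values of $\langle g,\cdot\rangle$ differ by the sum of $|\Delta_v(x)|$ over the coset. Take expectations and average over the cosets. ∎

**Lemma 5.2.** *Let $U,U'$ be centered stationary fields with spectral densities, and let $G\ne0$ be finitely supported. If $G\otimes U$ and $G\otimes U'$ have the same law, so do $U$ and $U'$.*

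*Proof.* Let $\omega$ be the sum of the two spectral measures. Since $\hat G\ne0$ $\omega$-almost everywhere, the functions $\hat g\hat G$ with $g$ finitely supported are dense in $L^2(\omega)$. Choose $g_l$ with $\hat g_l\hat G\to1$. Then $g_l\otimes G\otimes U\to U$ in $L^2$ at every pixel, and likewise for $U'$. ∎

*Proof of the theorem.* **Step 1: removing noise and common factors.** For finitely supported $g$,

$$\log\mathbb Ee^{\lambda\langle g,B\rangle}=\tfrac12\lambda^2\operatorname{Var}\langle g,N\rangle+O(|\lambda|).$$

So $N$ and $N'$ have the same covariance. Dividing characteristic functions shows that $I\otimes K$ and $I'\otimes K'$ have the same law. The two scenes have equal means. We subtract this mean, which preserves occludability.

Write $K=G\otimes P$ and $K'=G\otimes Q$ with $P,Q$ coprime. By Lemma 5.2, $P\otimes I$ and $Q\otimes I'$ have the same law. By Lemma 5.1,

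$$c\|Q\otimes g\|_1\le\|P\otimes g\|_1\le C\|Q\otimes g\|_1. \tag{8}$$

After a change of constants, this extends to all complex $g\in\ell_1$.

**Step 2: the quotient is summable.** Take $g(t)=e^{i\langle\xi,t\rangle}$ on a growing square, and divide (8) by its area. This gives $c|\hat Q|\le|\hat P|\le C|\hat Q|$. Every zero of $\hat Q$ is thus a common zero of two coprime bivariate polynomials, so $\hat Q$ has a finite zero set $E$.

Let $\psi$ be a smooth compactly supported function equal to $1$ near $0$, and put

$$\chi_\epsilon(\xi)=1-\sum_{\zeta\in E}\psi\big((\xi-\zeta)/\epsilon\big).$$

Its Fourier coefficients have $\ell_1$ norm bounded as $\epsilon\to0$, because each bump contributes a Riemann sum for the integral of $|\hat\psi|$. The function $\chi_\epsilon/\hat Q$ is smooth, so (8) applies to its coefficients. Hence the coefficients of $\chi_\epsilon\hat P/\hat Q$ are bounded in $\ell_1$.

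Dominated convergence and Fatou's lemma give a real $F\in\ell_1$ with $\hat F=\hat P/\hat Q$ almost everywhere. By symmetry there is $H\in\ell_1$ with $F\otimes H=\delta$, the unit impulse.

Since $Q\otimes F\otimes I=P\otimes I$, Lemma 5.2 shows that $F\otimes I$ has the law of $I'$. Summable filters are continuous on bounded sets in the product topology. The supports therefore satisfy $\Omega'=F\otimes\Omega$ and $\Omega=H\otimes\Omega'$.

**Step 3: the quotient has finite support.** Suppose $H$ has infinite support. Let $(\alpha',T')$ be an object for $I'$, with support $A'$. Pasting it at $v$ onto $y\in\Omega'$ changes $(H\otimes y)(0)$ by

$$\sum_{a\in A'}b_v(a)\big(T'(a)-y(v+a)\big),\qquad b_v(a)=H(-v-a)\alpha'(a). \tag{9}$$

Choose $v_l\to\infty$ with $b_{v_l}\ne0$ and $b_{v_l}/\|b_{v_l}\|_1\to b\ne0$.

Let $Z$ be the dead leaves field whose only leaf is the object for $I$. By Proposition 2.1 it has finite range and positive variance. Its spectral density is thus a nonzero trigonometric polynomial. Fix a typical realization of $Z$. If we paste its leaves of depth at most $L$ and position in $W_L$ onto any bounded image, from back to front, the result tends pointwise to $Z$ as $L\to\infty$. The convergence is uniform over starting images in $\Omega$.

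Let $x^+$ and $x^-$ maximize and minimize $x(0)$ over $\Omega$. Apply these pastings to $x^\pm$, translated by $v_l$, with $L=L(l)\to\infty$ so slowly that pixel $0$ is untouched. We obtain $x_l^\pm\in\Omega$ with

$$x^\pm_l(0)=x^\pm(0),\qquad x_l^\pm(v_l+\cdot)\to Z\ \text{ pointwise}.$$

Put $y=F\otimes x_l^\pm$ and $v=v_l$ in (9). The pasted image lies in $\Omega'$, so its convolution with $H$ lies in $\Omega$. By extremality, (9) is at most $0$ for the plus sign and at least $0$ for the minus sign. After division by $\|b_{v_l}\|_1$, both expressions have the same limit. Hence

$$\sum_{a\in A'}b(a)\big(T'(a)-(F\otimes Z)(a)\big)=0\quad\text{almost surely}.$$

But this random variable has positive variance, because $\hat b$, $\hat F$ and the spectral density of $Z$ are all nonzero almost everywhere. This is a contradiction.

So $H$ has finite support, and by symmetry so does $F$. The units of the Laurent ring are the nonzero multiples of monomials. Since $K=F\otimes K'$ and both kernels sum to one, $F$ is a shift. Stationarity then gives equality of the scene laws. ∎

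### 5.3 Proof of Theorem 2.2

The next lemma says that occlusion excludes conservation laws.

**Lemma 5.3.** *Let $I$ be an occludable scene of range $r$, and let $S^I_{\mathbf u}(t)=\operatorname{cum}(I(t),I(u_1),\dots,I(u_j))$. There is $k$ such that the Laurent polynomials $S^I_{\mathbf u}$ with $2\le j\le k$ have no common zero in $(\mathbb C^*)^2$.*

*Proof.* Each slice is finitely supported, as it vanishes when $t$ is farther than $r$ from every $u_i$. The Laurent ring is Noetherian, so it is enough to exclude a common zero $z$ of all slices with $j\ge2$.

Suppose there is one, and let $\ell(t)=\operatorname{Re}z^t$. By multilinearity,

$$\sum_t\ell(t)\operatorname{cum}\big(I(t),Y_1,\dots,Y_j\big)=0 \tag{10}$$

for all $j\ge2$ and all finite linear combinations $Y_i$ of pixels. The sum has finitely many nonzero terms.

Translate the object so that $0\in A$. Put $\Lambda=A+W_r$ and $J=\sum_{t\in\Lambda}\ell(t)I(t)$. We claim that $J$ is independent of $I|_A$.

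Consider a cumulant of order at least three whose arguments are one or more copies of $J$ and one or more pixels of $A$. By (10), one copy of $J$ can be replaced, without changing the value, by a finite linear combination of pixels outside $\Lambda$. Do this for each copy in turn. The arguments now split into functions of $I|_{\Lambda^c}$ and functions of $I|_A$. These groups are independent, so the cumulant is zero.

The function $\mathcal K(\lambda,b)=\log\mathbb E\exp(\lambda J+\langle b,I|_A\rangle)$ is real analytic everywhere. Its Taylor series therefore gives

$$\mathcal K(\lambda,b)-\mathcal K(\lambda,0)-\mathcal K(0,b)=\lambda\operatorname{Cov}\big(J,\langle b,I|_A\rangle\big)$$

for all real $\lambda,b$. By boundedness the left side is $O(|\lambda|+\|b\|_1)$, so the bilinear right side vanishes. This proves the claim.

Pasting at the origin changes $J$ by $\Delta(x|_A)$, where

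$$\Delta(y)=\sum_{a\in A}\ell(a)\alpha(a)\big(T(a)-y(a)\big).$$

Since $\ell(0)\alpha(0)\ne0$, (7) provides $y$ in the support of $I|_A$ with $\Delta(y)\neq0$. By independence, the support of $(J,I|_A)$ is a product. By compactness, this support is the image of $\Omega$.

If $\Delta(y)>0$, choose $x\in\Omega$ that has $x|_A=y$ and maximizes $J$ over all of $\Omega$. Then $\pi_0x\in\Omega$ has a larger value of $J$, which is impossible. If $\Delta(y)<0$, use the minimum instead. ∎

*Proof of the theorem.* Let $Y=I_0\otimes K_0$, and take $k$ from Lemma 5.3. Then $S_{\mathbf u}=K_0\otimes V_{\mathbf u}$, where

$$V_{\mathbf u}(t)=\operatorname{cum}\big(I_0(t),Y(u_1),\dots,Y(u_j)\big).$$

Suppose all $V_{\mathbf u}$ with $2\le j\le k$ vanish at $z$. Fix $j$ and let $f(\mathbf u)=S^{I_0}_{\mathbf u}[z]$. Convolving $f$ with $K_0$ in each of its $j$ arguments gives $V_{\mathbf u}[z]=0$.

The function $f$ is supported on tuples of bounded diameter, and these convolutions preserve that property. Since $j\ge2$, such a function is finitely supported in each argument when the others are fixed. Convolution with $K_0$ is injective on finitely supported arrays, so we can remove the $j$ convolutions one at a time. Thus $f=0$ for every $j\le k$, contrary to Lemma 5.3.

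By stationarity, the real span of the $V_{\mathbf u}$ with $2\le j\le k$ is shift invariant. It is therefore an ideal of the Laurent ring. It has no complex zero, so by the Nullstellensatz it is the whole ring. Multiplying by $K_0$ finishes the proof. ∎

### 5.4 Proof of Theorem 2.3

We use an elementary sampling bound. Cumulants of complex variables are defined by multilinearity.

**Lemma 5.4.** *Consider $n_0$ identically distributed vectors in $\mathbb C^j$, $j\ge3$, each independent of all but at most $\Delta$ of them. Suppose their coordinates have $L^{2j}$ norm at most $b$. For $0<\epsilon\le1$, the empirical joint cumulant of the coordinates has error at most $j^{4j}b^j\epsilon$, except with probability $2^j\Delta/(n_0\epsilon^2)$.*

*Proof.* Scale so that $b=1$. For each subset of the coordinates, the product has mean of modulus at most $1$, and its empirical mean has variance at most $\Delta/n_0$. By Chebyshev's inequality, all these means are $\epsilon$-accurate outside the stated event. The cumulant is a sum over at most $j^j$ partitions, with coefficients at most $j^j$, of products of these means. Each product changes by at most $j2^j\epsilon$. ∎

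*Proof of the theorem.* Constants may depend on $K_0$ and on the two laws. By Theorem 2.2, $K_0$ is a fixed finite combination of slices. Choose $R_0\ge\max(2,m_1,m_2)$ so that these slices are columns of $\mathbf M$ and $R_0$ exceeds the range of $B$. For $R\ge R_0$, no column of $\mathbf M$ is truncated by $W_{2R}$. So every $\mathbf Mw$ is a multiple of $K_0$, and $K_0=\mathbf Mw_0$ with $\|w_0\|_2\le C$.

Apply Lemma 5.4 to the at most $R^{CR}$ entries, with $b\le C\sqrt R$, $\Delta\le CR^2$ and $n_0\ge n^2/4$. With probability at least $1-p$,

$$\rho:=\big(1+n\|\tilde{\mathbf M}-\mathbf M\|_F\big)^2\le R^{CR}/p.$$

Taking $w=w_0$ in (3) gives $h^B(K_0)\le C\rho$. For any $K$, the minimizing $w$ in (3) satisfies

$$\|K-\mathbf Mw\|_F^2\le\rho\,h^B(K)/n^2. \tag{11}$$

Factor $K_0$ over $\mathbb C$ as a unit times $\prod_iP_i^{e_i}$, with distinct irreducible $P_i$. An array is a multiple of $K_0$ exactly when, for each $i$, its partial derivatives of order less than $e_i$ vanish on the curve $P_i=0$ in $(\mathbb C^*)^2$. On the finite-dimensional space of arrays supported in $[0,m_1m_2)^2$, finitely many of these linear conditions imply the rest. Collect them in a linear map $\Phi$.

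The map $\Phi$ kills all multiples of $K_0$. It evaluates fixed derivatives at fixed points, so its norm on arrays supported in $W_{2R}$ is at most $C^R$. By (11),

$$\|\Phi(K)\|^2\le C^R\rho\,h^B(K)/n^2. \tag{12}$$

Horizontal and vertical widths add under convolution. Any box other than $m_1\times m_2$ with area at most $m_1m_2$ has a side that is too short, so it supports no nonzero multiple of $K_0$. On the simplex of such a box, $\|\Phi(K)\|\ge c$. If $C_0$ is large, (12) then forces $h^B(K)>n$, whereas $h^B(K_0)\le C\rho\le n$. So the true size is selected.

On the true box, the null space of $\Phi$ is $\mathbb RK_0$. Hence $\Phi$ is injective on arrays with sum zero. Since $h^B(\tilde K)\le h^B(K_0)$, we conclude that

$$\|\tilde K-K_0\|_F\le C\|\Phi(\tilde K)\|\le C^R\rho/n\le R^{C_0R}/(pn).\qquad∎$$

### 5.5 Proof of Theorem 2.4

Let $R_1=\max(r,k+1)$, where $r$ is the range of $I_0$ and $k$ comes from Lemma 5.3. Constants now depend only on $R$ and the law of $I_0$, and $C_0$ is chosen last.

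Let $\theta$ be the tuple of the nonzero $\Theta_j$, $3\le j\le R$, and let $d_0\le2R^2$ be their largest extent. View $\Theta_j$ as a Laurent polynomial on the complex torus

$$\mathbb G_j=\{(z_1,\dots,z_j)\in((\mathbb C^*)^2)^j:\ z_1\cdots z_j=1\}.$$

Its coefficients with respect to $z_2,\dots,z_{j-1}$ are slices of $I_0$ evaluated at $z_1$. By Lemma 5.3, $\theta$ is nonempty and

$$\text{no nonunit }P[z_1]\text{ divides all of }\Theta_3,\dots,\Theta_R. \tag{13}$$

The first lemma shows that the test in Step 3 singles out the scene.

**Lemma 5.5.** *Let $\theta'=(\Theta_j')\in\mathcal V_{d_0}$ be indexed by the same orders as $\theta$. Suppose that all the functions*

$$\Psi_{ab}=U_{ab}(\theta')U_{ba}(\theta)-U_{ab}(\theta)U_{ba}(\theta')$$

*vanish for every probe. Then $\Theta'_j=\pm\Theta_j/\|\Theta_j\|$ for each $j$.*

*Proof.* Let $\rho_j=\Theta_j'/\Theta_j$. The hypothesis says that $\mathcal D\rho_j$ is a rational function $\Xi$ of $z_1$ and the two increments alone, and that $\Xi$ is the same for all $j$.

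For an irreducible hypersurface $V\subset\mathbb G_j$, write $i\sim l$ if $i=l$ or $V$ is invariant under all maps $(z_i,z_l)\mapsto(yz_i,y^{-1}z_l)$, $y\in(\mathbb C^*)^2$. This is an equivalence relation. If some class has at least $j-1$ elements, then $V=\{P[z_i]=0\}$ for a single index $i$.

Suppose $1\not\sim2$ and $1\not\sim3$. Then the three translated factors in (5) have order zero along the product of $V$ with the space of increments. Otherwise a connected family of translates of $V$ would lie in the divisor of $\rho_j$, which has finitely many components, and $V$ would be invariant. Hence

$$\operatorname{ord}_V\rho_j=\operatorname{ord}_V\Xi. \tag{14}$$

Now let $V$ be a zero or pole of $\rho_j$. If the class of $1$ has at least $j-1$ elements, then $V$ involves a single variable. Otherwise two indices are not equivalent to $1$, and by the symmetry of $\rho_j$ we may take them to be $2$ and $3$. By (14), $V$ is then a zero or pole of $\Xi$, so it involves only $z_1$.

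Thus all zeros and poles of $\rho_j$ have the form $\{P[z_i]=0\}$. Their orders do not depend on $i$, by symmetry, or on $j$, by (14). So there is one rational function $F$ with

$$\Theta_j'=\text{unit}\cdot\Theta_j\prod_iF[z_i]\quad\text{for all }j.$$

Since $j\ge3$, factors in different variables cannot cancel. By (13), $F$ has no pole. Widths of Newton polytopes add under multiplication, so the extent of $\Theta_j'$ exceeds that of $\Theta_j$ by the sum of the horizontal and vertical widths of $F$. As $\theta'\in\mathcal V_{d_0}$, $F$ is a unit. Finally, a symmetric unit on $\mathbb G_j$ is constant when $j\ge3$. ∎

Steps 3 and 4 evaluate polyspectra at no more than $Cm^2$ points, each uniform on its $\Gamma_j$. We may draw these points in advance for the orders in $\theta$, independently of $B$.

**Lemma 5.6.** *With probability at least $0.95$, the active orders are those of $\theta$, and at every evaluation point $|\Theta_j|\ge m^{-C}$ and the estimate of $D_j$ has relative error at most $\gamma$.*

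*Proof.* We discard five events, each of probability at most $0.01$.

(i) For $\|\zeta\|_1\le1/(2m)$ we have $|\hat K_0(\zeta)|\ge1/2$. A nonzero $\Theta_j$ vanishes to finite order at the origin, so $\sup|D_j|\ge m^{-C}$. The coefficients of $D_j$ are among the at most $m^C$ cumulants examined in Step 1, so one of these has modulus at least $m^{-C}$. If $\Theta_j=0$, all of them vanish. By Lemma 5.4, their sampling errors are at most $(m(1+\nu))^C/n$ outside the first event. Step 1 is then correct.

(ii) A nonzero trigonometric polynomial has modulus below $\tau$ on a set of measure at most $C\tau^{1/C}$. So $|\Theta_j|\ge m^{-C}$ at all evaluation points, outside the second event.

(iii) Outside the third event, $|\hat K_0|\ge\mu$ at every frequency occurring in an evaluation point.

(iv) Let $f\ne0$ be a polynomial of degree less than $m$ in each variable, and let $z$ be uniform on the unit torus. Factoring in $z_1$ shows that $|\partial_1f|\le L|f|$ unless $z_1$ is within $m/L$ of one of fewer than $m$ roots. This exception has probability at most $Cm^2/L$.

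Apply this bound in both variables to all nonzero partial derivatives of $K_0$, with $L=Cm^6$. Outside the fourth event, $|\partial_1^a\partial_2^bK_0|\le L^{a+b}|K_0|$ for all $a,b$ at every frequency $\zeta$ that occurs. Taylor's formula gives

$$\big|\hat K_0(\zeta-\omega)/\hat K_0(\zeta)-1\big|\le e^{L\|\omega\|_1}-1\quad\text{for all }\omega. \tag{15}$$

We now bound the bias. The noiseless part of $Z_v(\zeta)/\hat K_0(\zeta)$ is

$$\sum_t\varphi_\zeta(t)e^{-i\langle\zeta,t\rangle}I_0(v+t),\qquad\hat\varphi_\zeta(\omega)=\hat\varphi(\omega)\frac{\hat K_0(\zeta-\omega)}{\hat K_0(\zeta)}.$$

On $[-\pi,\pi]^2$ we have $|\hat\varphi(\omega)|\le e^{-s\|\omega\|_2^2/8}$. Also $\|\varphi\|_j\ge cs^{1/j-1}$, since half the mass of $\varphi$ lies on $O(s)$ pixels. For large $C_0$ we have $s\ge L^2$. Then (15) and the Hausdorff–Young inequality give

$$\|\varphi_\zeta(\cdot+t)-\varphi\|_j\le CLs^{-1/2}\|\varphi\|_j,\qquad2\le j\le R,\quad t\in W_{R^2}. \tag{16}$$

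Expand the cumulant of the variables $Z_v(\xi_i)/\hat K_0(\xi_i)$. It equals the finite sum defining $\Theta_j(\xi)$, with each term multiplied by $\sum_y\prod_i\varphi_{\xi_i}(y+t_i)$, where $t_j=0$. By (16) and Hölder's inequality, this cumulant is

$$\|\varphi\|_j^j\big(\Theta_j(\xi)+O(Ls^{-1/2})\big).$$

(v) The array $\varphi_\zeta$ has $O(s^2)$ entries and bounded $\ell_2$ norm. So the normalized variables have $L^{2j}$ norm at most $Cs(1+\nu/\mu)$. Apply Lemma 5.4 with $\Delta\le Cs^2$ and $\epsilon=Cms/n$. Outside the fifth event, every sampling error, divided by $\|\varphi\|_j^j$, is at most $Cm(1+\nu/\mu)^Rs^{2R}/n$.

Empirical cumulants are multilinear, so the factors $\hat K_0(\xi_i)$ do not affect relative errors. Dividing the bias and the sampling error by $|\Theta_j|\ge m^{-C}$ gives a relative error of at most

$$\big(m(1+\nu/\mu)\big)^Cn^{-1/(8R)}\le\gamma.\qquad∎$$

*Proof of the theorem.* **The scene.** Each $\Psi_{ab}$ is a trigonometric polynomial of the probe. It lies in the span of $d$ characters, where $d$ depends only on $R$. Use $400d^2$ probes. The empirical Gram matrix of the characters differs from the identity by at most $1/400$ in mean squared Frobenius norm. With probability $0.99$, its eigenvalues are therefore at least $1/2$.

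The number of probes is bounded, so with probability $0.99$ we also have $|\Theta_j|\ge c$ at all their evaluation points. Assume these two events and that of Lemma 5.6. Together they have probability more than $0.9$.

Now $|\lambda_{ab}|\le C$ and $|\tilde\lambda_{ab}-\lambda_{ab}|\le C\gamma$. A net point next to the normalized $\theta$ has score at most $C\gamma\le\sqrt\gamma$. So the search stops at some $\theta'\in\mathcal V_{d_0}$. Its score and the Gram bound give $\sum_{a,b}\|\Psi_{ab}\|^2\le C\gamma$, in coefficient norm.

We use the Łojasiewicz inequality [16, Cor. 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^C\le C|f|$ for some $C$. Apply it on $\mathcal V_{d_0}$, with $f=\sum\|\Psi_{ab}\|^2$ and $g$ the distance to the finite set described in Lemma 5.5. It shows that each $\Theta_j'$ is within $C\gamma^{1/C}$ of $\pm\Theta_j/\|\Theta_j\|$.

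**The kernel.** The operator $\mathcal D$ ignores constant factors. So Step 4 obtains all the required ratios with relative error at most $\beta=m^C\gamma^{1/C}$. Write

$$f(a)=f(0)\,y_1^{a_1}y_2^{a_2}\,g(a),\qquad y_i=f(e_i)/f(0).$$

Then $g(0)=g(e_1)=g(e_2)=1$, and $g$ has the same ratios as $f$. Each $g(a)$ with $a\in[0,q]^2$ is a product of $O(q^2)$ of these ratios. It is therefore known with relative error $O(q^2\beta)$.

Periodicity of $f$ gives $y_i^q=1/g(qe_i)$. Any $q$th root of the estimated right side equals $y_i$ times a $q$th root of unity, with relative error $O(q\beta)$. We thus obtain $f$ on $[0,q)^2$ with relative error $O(q^2\beta)$, up to a constant factor and a character of $(\mathbb Z/q)^2$.

The inverse transform of $f$ is $K_0(t)e^{-i\langle\xi_0,t\rangle}$, and a character only shifts it cyclically. By Parseval's identity, the normalized moduli are within $O(q^3\beta)$, in $\ell_1$ norm, of a cyclic shift of $K_0$. For large $C_0$ this error is below $\min(\varepsilon,m^{-2}/3)$.

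Since $\max K_0\ge m^{-2}$, a largest entry of the output lies in the shifted support of $K_0$. Centering there places this support inside $W_{m-1}$ without wrap-around, because $q=2m-1$.

Finally, the nets have $\gamma^{-O_R(1)}$ points and $m\le n$. All steps therefore take $n^{O_R(1)}$ operations. ∎
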